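\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{Data Freshness at Any Bandwidth: A Tight Additive Relaxation Gap for Power Constrained Scheduling over Error-Prone I.I.D.\ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station collects updates from $N$ heterogeneous sensors, each with its own average power budget, and serves at most $M$ of them per slot. Channel states are independent across sensors and i.i.d.\ over time, and packets may be lost. The known truncated policy is asymptotically optimal for the \emph{Age of Information} (AoI) when $M/N$ is fixed. We remove this restriction. For all $M\le N$ and all positive budgets, we give a policy whose average AoI exceeds the relaxed lower bound by at most $c\,(1/M+1/\sqrt N)$. The constant $c$ depends only on the smallest nonzero product of a channel state's probability and its success probability. With that quantity bounded below, the additive gap vanishes whenever $M\to\infty$ and stays bounded for $M=1$, although the AoI is at least $N/(2M)$. For every $N\ge 2M$ we exhibit a network in which no policy approaches the relaxed bound at a better order, and in which the gap of the truncated policy diverges if $M=o(\sqrt N)$.
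\end{abstract}

\section{Introduction}
Monitoring systems often have far more sensors than channels, and their sensors run on small energy supplies. A scheduler for such a system must keep the receiver's data fresh while exploiting good channel states, recovering from losses and respecting the bandwidth in every slot.

Freshness is commonly measured by the Age of Information (AoI) \cite{kaul}. Tang, Wang, Ciblat and Song \cite{src} minimize it under power constraints and packet loss. They relax the bandwidth constraint to a time average and truncate the relaxed schedule whenever it selects more than $M$ of the $N$ sensors. Their Theorem~3 states that the optimality gap vanishes as $N\to\infty$ with $M/N$ fixed. Its proof gives the order $\log N/\sqrt N$, treating the scheduling thresholds as constants. Truncation has also been analyzed for Markov channels \cite{jsac,chen}, with a gap of $O(1/\sqrt N)$ in \cite{jsac}, again at fixed $M/N$.

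The same scaling underlies the analysis of Whittle's index for AoI \cite{maatouk} and the theory of weakly coupled Markov decision processes. For finite state spaces that theory gives $O(1/\sqrt N)$ gaps \cite{ftva}, also for fully heterogeneous arms \cite{zhang}. Smaller gaps hold for identical arms under non-degeneracy and stability conditions \cite{gast,hong26}. An exponential rate is also stated in \cite{aggarwal}, at fixed $M/N$, for a different age cost without fading or power budgets. For $M=1$, also without these two features, the standard guarantees are constant factors \cite{kadota18,kadota19}, which allow an additive loss of order $N$. We know of no additive guarantee for the model of \cite{src} that is uniform in $N/M$.

In this paper we prove one. In the i.i.d.\ channel model of \cite{src}, our policy is within $c\,(1/M+1/\sqrt N)$ of the relaxed bound, where $c$ depends only on the channel constant $\kappa$ of Assumption~\ref{as} (Theorem~\ref{th:main}). Relative to the relaxed bound, this order is the best possible in the worst case for every $N\ge2M$ (Theorem~\ref{th:low}). Truncation can lose order $\sqrt N/M$, so a different policy is needed (Theorem~\ref{th:trunc}). At fixed $M/N$ the order $1/\sqrt N$ is not new. What we add in that regime is uniformity in the budgets and thresholds, and the matching lower bound.

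The policy runs the relaxed system on a clock that speeds up or slows down so that the transmissions fit the bandwidth. It borrows three ideas. The relaxation and its threshold structure come from \cite{src,jsac}. Letting a real system follow independent simulated copies comes from \cite{ftva}. Serving requests in the order of a virtual time comes from fair queueing \cite{demers}, which was applied to broadcast schedules in \cite{hameed}. The new difficulty is that a faster clock does not produce more channel draws. We handle it by spacing each sensor's draws slightly more than one slot apart and shortening its silent period to compensate.

Section II gives the model. Section III constructs the policy and states the main theorem, which is proved in the Appendix. Section IV proves the two lower bounds, and Section V concludes.

\emph{Notations:} We write $z^+=\max\{z,0\}$ and $\|X\|_p=(\E|X|^p)^{1/p}$. The length of an interval $I$ is $|I|$. The letter $c$ denotes positive constants that may change from line to line, depend only on $\kappa$, and are bounded by polynomials in $1/\kappa$.

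\section{System Model}
\subsection{Network Model}
A base station (BS) serves $N$ sensors in slots $t=1,2,\ldots$, with an integer bandwidth $1\le M\le N$. At the start of slot $t$ it observes the estimated channel states $q_n(t)\in\{1,\ldots,Q\}$. These are independent across $n$ and $t$, with $\Pr(q_n(t)=q)=\eta_{n,q}$. The BS then sets $u_n(t)=1$ if it schedules sensor $n$, and $u_n(t)=0$ otherwise.

A transmission in state $q$ consumes power $\omega_q\ge0$. It succeeds with probability $s_{n,q}=1-\varepsilon_{n,q}$, independently of everything else, and the BS learns the result at the end of the slot. Sensor $n$ has an average power budget $\mathcal E_n>0$. We call state $q$ \emph{usable} for sensor $n$ if $\eta_{n,q}s_{n,q}>0$.

\begin{assumption}\label{as}
Every sensor has a usable state, and $\eta_{n,q}s_{n,q}\ge\kappa>0$ whenever $q$ is usable for $n$.
\end{assumption}

Every network with finite AoI satisfies this for some $\kappa$. Our bounds are uniform over networks that share the same $\kappa$.

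\subsection{Age of Information}
The age of sensor $n$ starts at $x_n(1)=1$. If the sensor delivers a packet in slot $t$, then $x_n(t+1)=1$. Otherwise $x_n(t+1)=x_n(t)+1$. For a random sequence $f$, let
\[
\langle f\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E f(t).
\]
The average AoI of a policy $\pi$ is $J(\pi)=\langle\frac1N\sum_nx_n\rangle$.

\subsection{Problem Formulation}
Policies are non-anticipative. They may use randomization and memory.

\begin{pb}[Primal Scheduling Problem]\label{pb}
Find $J^*=\inf_\pi J(\pi)$ subject to
\begin{align}
&\textstyle\sum_nu_n(t)\le M\quad\text{for all }t,\label{eq:bw}\\
&\langle u_n\omega_{q_n}\rangle\le\mathcal E_n\quad\text{for all }n.\label{eq:pw}
\end{align}
\end{pb}

\section{Problem Resolution}
\subsection{Relaxed Problem and Threshold Structure}
Replace \eqref{eq:bw} by $\langle\sum_nu_n\rangle\le M$, and let $J_R\le J^*$ be the value of this relaxed problem.

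\begin{definition}
A \emph{rule} $\theta$ assigns a positive integer $\theta_q$ to each usable state. A sensor following it transmits exactly when its state $q$ is usable and its age is at least $\theta_q$. A \emph{plan} is a finitely supported distribution on rules. The sensor draws an independent rule from it at the start and after each delivery.
\end{definition}

The next lemma is the threshold structure of \cite{src,jsac} in the form we need.

\begin{lemma}\label{lem:plan}
The value $J_R$ is attained by giving each sensor a plan under which $\min_q\theta_q$ takes at most two consecutive values.
\end{lemma}
\begin{IEEEproof}
Fix a sensor and multipliers $C,\lambda\ge0$, and put $p_q=C+\lambda\omega_q$. Let $H_g(x)$ be the infimum over policies of the expected sum of $x(t)-g+p_{q(t)}u(t)$, from a slot with age $x$ through the slot of the next delivery. It is finite and grows at most linearly in $x$. As a function of $g$, $H_g(1)$ is concave, hence continuous. It is positive at $g=0$ and negative for large $g$. Choose $g$ with $H_g(1)=0$ and put $h=H_g$.

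Raising the initial age by one raises every summand by one, so $h(x+1)\ge h(x)+1$. Conditioning on the first slot gives
\[
h(x)=x-g+h(x+1)-\sum_q\eta_q\big(s_qh(x+1)-p_q\big)^+.
\]
Put $G(t)=s_{q(t)}h(x(t)+1)-p_{q(t)}$. Every network policy then satisfies
\begin{align}
\E[x(t)+p_{q(t)}u(t)]={}&g+\E[h(x(t))-h(x(t+1))]\nonumber\\
&+\E[G(t)^+-u(t)G(t)].\label{eq:regret}
\end{align}
The last term is nonnegative. It vanishes for the rule
\[
\theta^\circ_q=\min\{x\ge1:s_qh(x+1)\ge p_q\}\le p_q/s_q+1.
\]
Hence $g=\min_\theta\{a(\theta)+C\rho(\theta)+\lambda P(\theta)\}$, where $a,\rho,P$ are the average age, bandwidth and power of a rule. On bounded sets of multipliers, finitely many rules suffice in this minimum.

A minimizing rule $\theta$ makes the last term of \eqref{eq:regret} zero at every age it reaches, and it reaches all ages up to $\min_q\theta_q$. Let $x^\circ=\min_q\theta_q^\circ$. Below age $x^\circ$ we have $G<0$ in all usable states. At age $x^\circ+1$ we have $G>0$ in some usable state. Therefore $\min_q\theta_q\in\{x^\circ,x^\circ+1\}$.

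Now restore the index $n$ and define
\[
\Phi(C,\lambda_1,\ldots,\lambda_N)=\sum_n\big(g_n(C,\lambda_n)-\lambda_n\mathcal E_n\big)-CM.
\]
If $J(\pi)<\infty$, then $\sum_n\E x_n(T+1)/T\to0$ along a subsequence. Summing \eqref{eq:regret} over $n$ and $t\le T$ along it shows that $NJ_R\ge\Phi$.

Rules with large thresholds satisfy all relaxed constraints strictly. So the concave function $\Phi$ tends to $-\infty$ at infinity and has a maximizer. Near this point each $g_n$ is a minimum of finitely many affine functions. The optimality conditions thus give convex weights $\beta_{n,\theta}$ on the minimizing rules whose averages are feasible and satisfy complementary slackness. Consequently $\sum_{n,\theta}\beta_{n,\theta}a_n(\theta)=\max\Phi$. Draw $\theta$ with probability proportional to $\beta_{n,\theta}$ divided by its mean time between deliveries. By the renewal reward theorem, this plan realizes those averages.
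\end{IEEEproof}

Fix these plans. A \emph{cycle} of sensor $n$ consists of $W=\min_q\theta_q-1$ silent slots followed by $A$ active slots, the last of which is a delivery. Let $Y=W+A$, and let $R$ be the number of transmissions in the cycle. Given the past, each active slot is a delivery with probability at least $\kappa$. Thus
\begin{equation}\label{eq:basic}
|W-\E W|\le1,\quad \Pr(A>j)\le(1-\kappa)^j,\quad 1\le R\le A.
\end{equation}
The mean cycle length, bandwidth and age of the sensor are
\[
\tau_n=\E Y,\qquad\rho_n=\frac{\E R}{\tau_n},\qquad a_n=\frac{\E[Y(Y+1)]}{2\tau_n}.
\]
They satisfy $J_R=\frac1N\sum_na_n$ and
\begin{equation}\label{eq:load}
\frac1{\tau_n}\le\rho_n\le\frac1{\kappa\tau_n},\qquad\rho:=\sum_n\rho_n\le M.
\end{equation}

\subsection{Virtual Single Sensor Process}
We now place the cycles on a continuous \emph{virtual time} axis. Define
\[
\gamma_n=\begin{cases}\sqrt{\tau_n/M},&\tau_n\ge16/\kappa^2,\\0,&\text{otherwise},\end{cases}\qquad b_n=1+\gamma_n.
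\]
After a success at position $D$, the virtual sensor draws a rule. The active slots of the new cycle become \emph{ticks} at the positions
\[
D+W-\gamma_n\E A+jb_n,\qquad j=1,\ldots,A.
\]
At tick $j$ a channel state $q$ is drawn. The tick is a \emph{request} if $q$ is usable and $W+j\ge\theta_q$. A request is a \emph{success} with probability $s_{n,q}$, and a success ends the cycle. The virtual cycle length is
\[
\tilde Y=Y+\gamma_n(A-\E A),\qquad\E\tilde Y=\tau_n.
\]
So the rates of requests and of power are exactly those of the plan.

If $\gamma_n>0$, then $W\ge\tau_n-2/\kappa\ge7\tau_n/8$ and $\gamma_n\E A\le\sqrt{\tau_n}/\kappa\le\tau_n/4$. In both cases $W\le\tau_n$ and $b_n\le2\sqrt{\tau_n}$. It follows that consecutive ticks are between $b_n$ and $3\tau_n$ apart, and that
\begin{equation}\label{eq:len}
\kappa^2\tau_n/16\le\tilde Y\le3\tau_nA.
\end{equation}

The \emph{virtual system} consists of independent stationary versions of these $N$ renewal processes on $\mathbb R$. We use two standard facts about such a process \cite{bb}. First, the cycle covering a fixed point has the length-biased law. Second, suppose that nonnegative weights are attached to the ticks in a shift-invariant way. Then the expected weight in an interval $I$ is $|I|/\tau_n$ times the expected weight of a typical cycle (Campbell's formula).

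Let $K_n(I)$ be the number of requests of sensor $n$ in $I$. Its mean is $\rho_n|I|$.

\begin{lemma}\label{lem:fluct}
For every set $\mathcal S$ of sensors and every fixed interval $I$ with $|I|\ge1$,
\[
\Big\|\frac1M\sum_{n\in\mathcal S}\big(K_n(I)-\rho_n|I|\big)\Big\|_{24}\le c\sqrt{|I|/M}.
\]
\end{lemma}
\begin{IEEEproof}
Rosenthal's inequality \cite{rosenthal} states that, for independent centered $X_i$ and $p\ge2$, $\E|\sum_iX_i|^p$ is at most a constant depending on $p$ times $\sum_i\E|X_i|^p+(\sum_i\E X_i^2)^{p/2}$. By Doob's inequality, the same holds for the largest absolute partial sum.

Put $y_n=|I|/\tau_n$ and $X_n=K_n(I)-\rho_n|I|$. We claim that
\begin{equation}\label{eq:single}
\E|X_n|^p\le c\,(y_n+y_n^{p/2}),\qquad p\in\{2,24\}.
\end{equation}

Suppose $y_n<1$. By \eqref{eq:len}, at most $c$ cycles meet $I$. Give each tick the weight $A^p$ of its cycle. Then $K_n(I)^p$ is at most $c$ times the weight in $I$, whose mean is $y_n\E A^{p+1}\le cy_n$. Also $(\rho_n|I|)^p\le cy_n$ by \eqref{eq:load}.

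Suppose $y_n\ge1$. Each cycle inside $I$ contributes $R-\rho_n\tilde Y$ to $X_n$. The cycles after the first success following the left endpoint are i.i.d., their contributions are centered, and at most $cy_n$ of them fit inside $I$. Any cycle or part of a cycle contributes at most $R+\rho_n\tilde Y\le4A/\kappa$ in absolute value. The maximal inequality therefore bounds the $p$th moment of the interior sum by $cy_n^{p/2}$. Each of the cycles covering an endpoint has $p$th moment at most $\E[\tilde Y(4A/\kappa)^p]/\tau_n\le c$. This proves \eqref{eq:single}.

Finally, $\sum_ny_n\le M|I|$ by \eqref{eq:load}, and $M|I|\ge1$. Rosenthal's inequality gives $\E|\sum_{n\in\mathcal S}X_n|^{24}\le c(M|I|)^{12}$.
\end{IEEEproof}

\subsection{Proposed Scheduling Algorithm}
Assign to each virtual interval $I$ the real duration
\[
\Lambda(I)=\frac1M\sum_nK_n(I)+\Big(1-\frac\rho M\Big)|I|,
\]
which has mean $|I|$. Draw $U$ uniformly from $(0,1)$ once, and map the virtual position $v\ge0$ to the real slot
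\[
\sigma(v)=\big\lceil U+\Lambda([0,v))\big\rceil.
\]
This map is nondecreasing and depends only on $U$ and the requests before $v$.

The policy $\pi^\dagger$ generates the virtual system online. It keeps a queue of events ordered by position. Initially it samples, from the stationary law, the position, rule and index of each sensor's first tick in $[0,\infty)$. In slot $t$, it processes the earliest event for as long as that event's position $v$ has $\sigma(v)=t$. There are two kinds of events.
\begin{enumerate}
\item \emph{A tick of sensor $n$.} If this is the sensor's first tick in slot $t$, it is called \emph{live}. A live tick uses the real state $q_n(t)$, and if it is a request the BS sets $u_n(t)=1$. Any other tick uses a simulated state and causes no transmission. In both cases a reading is queued at $v+b_n$.
\item \emph{A reading.} If the corresponding tick was a live request in an earlier slot, its outcome is the real result of that transmission. Any other request receives a simulated outcome. After a success a new rule is drawn. The sensor's next tick, whose position is at least $v$, is then queued.
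\end{enumerate}
All other sensors stay idle. The policy is non-anticipative, because a real result is used only after its slot has ended. On average there are at most $M/\kappa$ ticks per slot, each needing $O(\log N)$ heap steps.

\begin{lemma}\label{lem:feas}
The process generated by $\pi^\dagger$ has the law of the virtual system on $[0,\infty)$ and is independent of $U$. The policy satisfies \eqref{eq:bw} and \eqref{eq:pw}.
\end{lemma}
\begin{IEEEproof}
Condition on $U$. The algorithm consumes random inputs one at a time. Each is either a fresh simulation or a real state or result that has not been consumed before. Which one is used is determined by the earlier inputs. In either case its conditional law is the one prescribed for the virtual system. This proves the first claim.

Almost surely, no two requests share a position. If $v$ and $v'$ are the first and last of $M+1$ requests, then $\Lambda([v,v'))\ge1$, so $\sigma(v')>\sigma(v)$. This gives \eqref{eq:bw}.

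By the strong law, $\Lambda([0,v))/v\to1$, and the requests of sensor $n$ use power at the rate of its plan. Every real transmission is a request with the same channel state. So the upper limit of the real average power is at most $\mathcal E_n$ almost surely. The power per slot is bounded, and \eqref{eq:pw} follows.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, there is a constant $c$, depending only on $\kappa$ and polynomial in $1/\kappa$, with the following property. For all $1\le M\le N$ and all positive power budgets, $\pi^\dagger$ is feasible for Problem~\ref{pb}, and every sensor satisfies
\begin{equation}\label{eq:each}
\langle x_n\rangle\le a_n+c\Big(\frac1M+\frac1{\sqrt{M\tau_n}}\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
J(\pi^\dagger)-J^*\le J(\pi^\dagger)-J_R\le c\Big(\frac1M+\frac1{\sqrt N}\Big).
\end{equation}
\end{theorem}
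\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

Since $a_n\ge\tau_n/2$, \eqref{eq:load} gives $J_R\ge N/(2M)$. Hence
\[
\frac{J(\pi^\dagger)}{J^*}\le1+2c\Big(\frac1N+\frac M{N^{3/2}}\Big).
\]
For fixed $\kappa$ this ratio tends to one as $N\to\infty$, uniformly in $M$.

\section{Performance Comparison}
Both lower bounds use the same network. Given $N\ge2M$, let
\[
w=\big\lceil2(N/M-1)\big\rceil,\qquad s=\frac{N/M-1}{w}\in\Big(\frac13,\frac12\Big].
\]
Take $Q=1$, success probability $s$ for all sensors, and budgets $\mathcal E_n\ge\omega_1$. Assumption~\ref{as} holds with $\kappa=1/3$, and $wMs=N-M$.

We first solve the relaxed problem. The map $\psi(z)=z-s\min\{z,M\}$ is convex and increasing. Write $\psi^j$ for its $j$th iterate. In the steady state of a relaxed policy, let $z_j$ be the mean number of sensors with age above $j$, and let $y_j\le\min\{z_j,M\}$ be the mean number of these that transmit. Then $z_0=N$ and $z_{j+1}=z_j-sy_j$, so $z_j\ge\psi^j(N)$. The rule with threshold $w+1$ uses total bandwidth $N/(ws+1)=M$ and attains equality for all $j$. Thus
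\begin{equation}\label{eq:JR}
NJ_R=\sum_{j\ge0}\psi^j(N)=\sum_{j<w}(N-jMs)+\frac Ms.
\end{equation}
Equality forces $y_w=M$. Hence every optimal steady state is silent at ages up to $w$.

We also need a bound for a binomial variable $B$ with variance $V\ge N/4\ge1/2$. Its fourth central moment is at most $3V^2+V\le5V^2$. H\"older's inequality gives $\E|B-\E B|\ge\sqrt{V/5}$, and so
\begin{equation}\label{eq:bin}
\E(B-\E B)^+=\E(\E B-B)^+\ge\sqrt{N/80}.
\end{equation}

\subsection{Lower Bound for All Policies}
\begin{theorem}\label{th:low}
For every $N\ge2M$, this network has
\[
J^*-J_R\ge\frac1{80M}+\frac1{18\sqrt N}.
\]
\end{theorem}
\begin{IEEEproof}
Fix a policy satisfying \eqref{eq:bw}. Let $Z_j(t)$ count the sensors with no delivery in slots $t,\ldots,t+j-1$. These are the sensors with $x_n(t+j)>j$. For every fixed $k$ we therefore have
\begin{equation}\label{eq:layers}
NJ(\pi)\ge\Big\langle\sum_{j\le k}Z_j\Big\rangle.
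\end{equation}

Fix $t$. Pad each slot to $M$ trials with dummy trials of success probability $s$. The number $B_j$ of successful trials in slots $t,\ldots,t+j-1$ is binomial with parameters $jM$ and $s$, and $Z_j\ge(N-B_j)^+$. In particular $\E Z_j\ge N-jMs$.

Given the past, $Z_{j+1}$ has mean at least $\psi(Z_j)$. Jensen's inequality gives $\E Z_{w+i}\ge\E\psi^i((N-B_w)^+)$. For $z\ge0$ and $y=(z-M)^+$,
\[
\sum_{i\ge0}\psi^i(z)=\frac zs+\sum_{i\ge0}(y-isM)^+\ge\frac zs+\frac y2+\frac{y^2}{2sM}.
\]
The equality uses $\sum_is\min\{\psi^i(z),M\}=z$. The inequality is the trapezoid bound for a convex function.

For $z=(N-B_w)^+$ we have $\E z\ge M$ and $y=(\E B_w-B_w)^+$. The variance of $B_w$ is $(N-M)(1-s)\ge N/4$, so \eqref{eq:bin} applies. None of these bounds depends on $t$. Let $k\to\infty$ in \eqref{eq:layers} and subtract \eqref{eq:JR}:
\[
N\big(J(\pi)-J_R\big)\ge\frac12\sqrt{\frac N{80}}+\frac N{160sM}.
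\]
The claim follows since $s\le1/2$.
\end{IEEEproof}

The proof also works for any larger integer $w$, which makes $s$ arbitrarily small. So the constant in the bound on $J(\pi^\dagger)-J_R$ must depend on $\kappa$.

\subsection{Lower Bound for the Truncated Policy}
The truncated policy $\hat\pi$ of \cite{src} schedules a subset of the sensors selected by the relaxed optimum. In our network it therefore never schedules a sensor of age at most $w$.

\begin{theorem}\label{th:trunc}
For every $N\ge2M$, this network has
\[
J(\hat\pi)-J_R\ge\frac{\sqrt N}{18M}-\frac12.
\]
Consequently $J(\hat\pi)-J^*\to\infty$ if $M=o(\sqrt N)$.
\end{theorem}
\begin{IEEEproof}
We may assume $\ell:=\sqrt N/9-M>0$. Each sensor delivers at most once in any $w+1$ consecutive slots. So these slots contain at most $\min\{N,B_{w+1}\}$ deliveries. Since $\E B_{w+1}\ge N-M$, \eqref{eq:bin} gives $\E(B_{w+1}-N)^+\ge\ell$. The long-run delivery rate is thus at most $Ms-\ell/(w+1)$.

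For $j\le w$, the time averages of $\E Z_j$ consequently have lower limit at least $N-jMs+j\ell/(w+1)$. For $i\ge1$ we still have $\E Z_{w+i}\ge M(1-s)^i$. By \eqref{eq:JR} and \eqref{eq:layers}, $N(J(\hat\pi)-J_R)\ge w\ell/2$. The first claim follows from $w\ge N/M$. The second follows because $J^*-J_R$ is bounded by Theorem~\ref{th:main}.
\end{IEEEproof}

\section{Conclusion}
For independent i.i.d.\ channels with a fixed $\kappa\le1/3$ and $N\ge2M$, the worst-case cost of enforcing the bandwidth in every slot is $\Theta(1/M+1/\sqrt N)$. An explicit policy attains this order while meeting every power budget. The tightness concerns the relaxed bound and does not exclude efficient policies that are closer to $J^*$. Our constant $c$ is large and has not been optimized. The time change relies on independence across slots, so Markov channels are not covered.

\appendix[Proof of Theorem~\ref{th:main}]
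Feasibility is Lemma~\ref{lem:feas}. Fix a sensor $n$, and drop its index from $x,a,\tau,\gamma,b$.

Define the \emph{nominal age} $\bar x(t)$ like $x(t)$, but treat every virtual success at a position $D\ge0$ as a delivery in slot $\sigma(D)$ and ignore real deliveries. Let $e(t)=(x(t)-\bar x(t))^+$. Then $\langle x\rangle\le\langle\bar x\rangle+\langle e\rangle$, and we bound the two terms separately.

\emph{Step 1: Reduction to a typical cycle.}
Let $F(I)=\frac1M\sum_{k\ne n}(K_k(I)-\rho_k|I|)$, so that
\begin{equation}\label{eq:split}
\Lambda(I)=|I|+\frac{K_n(I)-\rho_n|I|}M+F(I).
\end{equation}
Suppose $I$ is determined by the virtual process of sensor $n$ and $|I|\ge1$. Conditionally on that process, $F(I)$ is centered and satisfies the bound of Lemma~\ref{lem:fluct}.

To pass from real to virtual time, fix $\epsilon>0$ and put $L=(1+2\epsilon)T$. Let $\mathcal G_T$ be the event that $\Lambda([0,(1+\epsilon)T))>T$ and sensor $n$ has a success in $[(1+\epsilon)T,L)$. By Lemma~\ref{lem:fluct}, \eqref{eq:len} and Markov's inequality, $\Pr(\mathcal G_T^c)=O(T^{-12})$ for the fixed network and $\epsilon$.

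On $\mathcal G_T$, every tick and every end of a cycle relevant to slots $1,\ldots,T$ lies in $[0,L)$. The sums over $t\le T$ that we bound below are at most $T^3$, so $\mathcal G_T^c$ is negligible. The first, incomplete cycle adds an expected amount that is bounded in $T$. Now apply Campbell's formula and let $T\to\infty$, then $\epsilon\to0$. If such a sum is bounded by nonnegative charges to cycles, its long-run average is at most the mean charge of a typical cycle divided by $\tau$. Charges that involve $U$ are first averaged over $U$, which makes those used below shift invariant.

\emph{Step 2: The nominal age.}
Consider a typical cycle, between successes at $D'$ and $D=D'+\tilde Y$. Put $Z=\Lambda([D',D))$ and $\Delta=Z-Y$. Both endpoints are requests, so $K_n([D',D))=R$. By \eqref{eq:split},
\[
\Delta=\gamma(A-\E A)+\frac{R-\rho_n\tilde Y}M+F([D',D)).
\]
Each term has mean zero. From \eqref{eq:basic}--\eqref{eq:len} and Lemma~\ref{lem:fluct} we obtain
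\begin{equation}\label{eq:Delta}
\E\Delta=0,\quad\|\Delta\|_4\le c\sqrt{\tau/M},\quad\|Z+1\|_4\le c\tau.
\end{equation}

The cycle lasts $\hat Y=\sigma(D)-\sigma(D')$ real slots. Given the virtual system, $\hat Y$ takes the values $\lfloor Z\rfloor$ and $\lfloor Z\rfloor+1$ and has mean $Z$, because $U$ is uniform. Its conditional variance is at most the distance from $Z$ to the integers. As $Y$ is an integer, this distance is at most $|\Delta|$. Hence $\E\hat Y=\tau$ and
\begin{align*}
\E\hat Y^2&\le\E Y^2+2\E[(Y-\tau)\Delta]+\E\Delta^2+\E|\Delta|\\
&\le\E Y^2+c\big(\tau/M+\sqrt{\tau/M}\big),
\end{align*}
where we used $\|Y-\tau\|_2\le c$ from \eqref{eq:basic}. The nominal ages in the cycle sum to $\hat Y(\hat Y+1)/2$. By Step~1,
\begin{equation}\label{eq:nominal}
\langle\bar x\rangle\le a+c\Big(\frac1M+\frac1{\sqrt{M\tau}}\Big).
\end{equation}

\emph{Step 3: Virtual successes are rarely missed.}
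Call slot $t$ a \emph{miss} if it contains a virtual success of sensor $n$ but no real delivery by that sensor. Let $m(t)=\bar x(t)$ in a miss and $m(t)=0$ otherwise. Charge $m(t)^2$ to the cycle that ends at the first success $D$ in the slot. For that cycle, $m(t)=\hat Y\le Z+1$.

Suppose $\sigma(D-b)<\sigma(D)<\sigma(D+b)$. Then the tick at $D$ is live and is read in a later slot, so the success is a real delivery. A miss therefore requires one of these two inequalities to be an equality. Given the virtual system, the two equalities have probabilities
\[
\delta_\pm=\big(1-\Lambda(I_\pm)\big)^+,
\]
where $I_-=[D-b,D)$ and $I_+=[D,D+b)$. By \eqref{eq:split},
\[
\delta_\pm\le\big(|F(I_\pm)|+\rho_nb/M-\gamma\big)^+.
\]
We claim that
\begin{equation}\label{eq:delta}
\E\delta_\pm^2\le\frac c{M\tau^5}.
\end{equation}

If $\gamma=0$, then $b=1$ and $\rho_n\le1$, so $\E\delta_\pm^2\le c/M$. This gives \eqref{eq:delta} because $\tau<16/\kappa^2$.

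If $\gamma>0$, then $\rho_n\le1/16$ and $\gamma\ge1/M$, so $\rho_nb/M\le\gamma/2$. Hence $\delta_\pm^2\le|F(I_\pm)|^{24}(2/\gamma)^{22}$. Lemma~\ref{lem:fluct} and $b\le2\sqrt\tau$ give
\[
\E\delta_\pm^2\le c\Big(\frac bM\Big)^{12}\Big(\frac M\tau\Big)^{11}\le\frac c{M\tau^5}.
\]

Step~1, the Cauchy--Schwarz inequality, \eqref{eq:Delta} and \eqref{eq:delta} now yield
\begin{equation}\label{eq:miss}
\tau\langle m^2\rangle\le\E\big[(Z+1)^2(\delta_-+\delta_+)\big]\le\frac c{\sqrt{M\tau}}.
\end{equation}

\emph{Step 4: Misses are repaired quickly.}
Misses may be strongly correlated over time, so we use a drift argument. Let $\chi(t)$ indicate that sensor $n$ has a tick in slot $t$, and let $d(t)$ indicate a real delivery by it. If $\chi(t)=0$, then $e(t+1)=e(t)$. In every slot,
\[
e(t+1)\le(1-d(t))e(t)+m(t),
\]
and therefore
\[
e(t+1)^2\le\Big(1+\frac\kappa2\Big)(1-d(t))e(t)^2+\frac3\kappa m(t)^2.
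\]

When the algorithm reaches the sensor's first tick in slot $t$, the value $e(t)$, the rule and the tick index are already determined. The sensor's real state and result in slot $t$ have not yet been used. At every tick the rule transmits in some usable state. So a real delivery occurs with conditional probability at least $\kappa$, whether or not the virtual outcome is later simulated. As $(1+\kappa/2)(1-\kappa)\le1-\kappa/2$,
\[
\E e(t+1)^2\le\E e(t)^2-\frac\kappa2\E[\chi(t)e(t)^2]+\frac3\kappa\E m(t)^2.
\]
Since $e(1)=0$ and $e$ changes only when $\chi=1$,
\[
\sum_{t\le T}\chi(t)e(t+1)^2=e(T+1)^2+\sum_{t\le T}\chi(t)e(t)^2.
\]
Summing the drift inequality thus gives
\begin{equation}\label{eq:drift}
\sum_{t\le T}\E[\chi(t)e(t+1)^2]\le\frac6{\kappa^2}\sum_{t\le T}\E m(t)^2.
\end{equation}

Suppose $\chi(t)=1$. Let $v$ be the sensor's last tick in slot $t$, and let $v'$ be its next tick. The excess equals $e(t+1)$ throughout slots $t+1,\ldots,\sigma(v')$. By \eqref{eq:split} and $v'-v\le3\tau$, the number of these slots is at most
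\[
1+\Lambda([v,v'))\le5\tau+|F([v,v'))|.
\]
Since $e$ is a nonnegative integer, $e\,(5\tau+|F|)\le6\tau e^2+F^2$. Hence
\[
\sum_{t\le T}e(t)\le6\tau\sum_{t\le T}\chi(t)e(t+1)^2+\sum_vF([v,v'))^2,
\]
where the last sum runs over the sensor's ticks in slots $1,\ldots,T$.

On $\mathcal G_T$ these ticks lie in $[0,L)$. Given the sensor's virtual process, each term $F([v,v'))^2$ has mean at most $c(v'-v)/M$. By Campbell's formula, the sum over all ticks in $[0,L)$ has mean at most $cL/M$. Off $\mathcal G_T$ we use $\sum_{t\le T}e(t)\le T^2$. Together with \eqref{eq:drift} and \eqref{eq:miss}, this gives
\begin{equation}\label{eq:excess}
\langle e\rangle\le\frac{36\tau}{\kappa^2}\langle m^2\rangle+\frac cM\le c\Big(\frac1M+\frac1{\sqrt{M\tau}}\Big).
\end{equation}

\emph{Step 5: Summation over the sensors.}
Adding \eqref{eq:nominal} and \eqref{eq:excess} proves \eqref{eq:each}. By the Cauchy--Schwarz inequality and \eqref{eq:load},
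\[
\frac1N\sum_n\frac1{\sqrt{M\tau_n}}\le\Big(\frac1{NM}\sum_n\frac1{\tau_n}\Big)^{1/2}\le\frac1{\sqrt N}.
\]
Averaging \eqref{eq:each} over $n$ proves \eqref{eq:main}.\hfill$\blacksquare$

\end{document}
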